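# Double Counting of Evidence in Sparsely-connected Low-activity Attractor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Hebbian networks of Bayesian neurons that fire according to the *Threshold-Sigmoid* of Meilijson and Ruppin, and add each new input field to their evidence as though it were independent of the earlier ones. We work with $\pm1$ memories and Gaussian cues, in the limit of extreme asymmetric dilution. For a given cue variance and every sufficiently small activity level $\rho$, we prove that the network retains a positive similarity to the cued memory if and only if the load is below

$$\alpha_c(\rho)=\mathrm{Corr}^2\big(Z^2,\,(|Z|-z)_+\big),\qquad Z\sim N(0,1),\quad P(|Z|>z)=\rho .$$

As $\rho\to0$ this capacity is asymptotic to $\rho\log^2(1/\rho)$, while the best activation function of the current field alone attains $2\rho\log(1/\rho)$. At low activity and loads comparable to the capacity, the similarity converges although the neurons never stop changing their decisions. At arbitrary activity we prove that sufficiently weak cues are lost above $\alpha_c$. At full activity $\alpha_c=1/(\pi-2)\approx0.876$, so double counting loses weak cues that the memoryless sigmoid retains.

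## 1 Introduction

A neuron in an associative memory network may be viewed as a statistician, estimating its own state in the cued pattern. Taking this view, [Meilijson and Ruppin, 1995] showed that when activity is restricted, the signal that maximizes the gain of one iteration is a *Threshold-Sigmoid (TS)* function. They also wrote down the Bayesian update of the neuron's belief (their equation (16)), in which a multiple of the new field is added to the old log-odds. They noted that the update can be repeated for as long as successive fields may be regarded as independent.

We ask what happens to a network that simply keeps repeating it. If the fields were independent, evidence would accumulate without bound and recall would become perfect at every load. But the synapses do not change between iterations. A neuron that fires twice sends the same crosstalk twice, however sparse the connections are, and its listeners count it twice. Mistakes of this kind are known to produce overconfidence in models of social learning and of perception [DeMarzo *et al.*, 2003, Jardri and Denève, 2013]. Is a memory network that makes this mistake better or worse off than one that discards its past?

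The answer depends on the activity level $\rho$. At full activity there are loads at which double counting loses weak cues that the memoryless network retains. At sufficiently low activity we determine its capacity exactly. It exceeds the capacity of *every* memoryless activation function, by a factor asymptotic to $\frac12\log(1/\rho)$.

Two lines of earlier work are close to ours. In [Meilijson and Ruppin, 1993, Meilijson and Ruppin, 1994] history-dependent dynamics are analyzed for two iterations, and history is found to be especially useful at low activity. We follow one such rule for all time.

The second line concerns continuous-time rate networks, which our network comes to resemble on a logarithmic time scale. Their stationary chaotic states were described in [Sompolinsky *et al.*, 1988], and chaotic retrieval in diluted Hebbian networks in [Tirozzi and Tsodyks, 1991, Pereira-Obilinovic *et al.*, 2023]; see also [Fournier *et al.*, 2025]. Our formula for $\alpha_c$ is what their calculation gives for a step activation function, and the energy integral in Lemma 3.5 is theirs. That calculation assumes that the two-time correlations become stationary, selects one of many stationary solutions, and takes the transition at capacity to be continuous. Rigorous mean-field results such as [Moynot and Samuelides, 2002] supply the equations of motion, but not these long-time properties. At low activity we prove convergence, selection and the location of the threshold, starting from the cue.

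Section 2 sets up the model and bounds the capacity of memoryless signaling. Section 3 shows that accumulation turns the TS into a step function. Section 4 contains the main result, and Section 5 treats arbitrary activity.

## 2 Signaling with and without Accumulation

### 2.1 The Model

A network of $N$ neurons stores $M$ independent, uniformly random $\pm1$ patterns in the weights $W_{ij}=\sum_\nu\xi_i^\nu\xi_j^\nu$. Each neuron chooses $K$ inputs at random, independently of the others, and $\alpha=M/K$ is the *load*. If $a_j(n)$ is the signal of neuron $j$ at iteration $n$, the next field of neuron $i$ is

$$h_i(n+1)=\frac1K\sum_{j\to i}W_{ij}a_j(n).\tag{1}$$

As in [Derrida *et al.*, 1987], we let $N\to\infty$ and then $K\to\infty$ at fixed $\alpha$. Only afterwards does $n$ grow. Expectations refer to a typical neuron in this limit, and the thresholds and weights below are computed from them, iteration by iteration.

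Let $\xi$ be the cued pattern. We describe the belief $\lambda_i$ of neuron $i$ in $\xi_i=+1$ by its *evidence* $X_i$, where $2\lambda_i-1=\tanh X_i$. The cue is $X_i(0)=\mu_0\xi_i+\sigma_0Z_i$, with independent standard normal $Z_i$, $\sigma_0>0$ and $\mu_0\ge0$. It is correctly calibrated when $\mu_0=\sigma_0^2$, but we do not require this.

The *activity* of a signal is $(E|a|)^2/Ea^2$. This is the quantity restricted in [Meilijson and Ruppin, 1995], and the sparseness of [Treves and Rolls, 1991]. Fix $\rho\in(0,1]$. The neurons send the TS signal

$$a_i(n)\ \propto\ \mathrm{Sign}(X_i(n))\,\big(\tanh|X_i(n)|-d_n\big)_+ ,\tag{2}$$

normalized so that $Ea(n)^2=1$. Here $d_n\ge0$ is the least threshold at which the activity is at most $\rho$.

By the network's own beliefs, the next field has variance $\alpha$ and mean $\xi_i\,E[a(n)\tanh X(n)]$. A neuron that treats this field as fresh evidence therefore sets

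$$X_i(n+1)=X_i(n)+\frac{w_n}{\sqrt\alpha}\,h_i(n+1),\qquad w_n=\frac{E[a(n)\tanh X(n)]}{\sqrt\alpha}.\tag{3}$$

This is the $\pm1$ form of the update mentioned in the Introduction.

We measure performance by the *similarity* $m_n=E[\xi a(n)]/\sqrt\rho$. When the activity equals $\rho$, a fraction $(1+m_n)/2$ of the total firing has the correct sign. The memory is *retained* if $\liminf m_n>0$, and *lost* if $m_n\to0$.

The limit has an exact Gaussian description. For fixed $n$, the ancestors of a neuron form a tree with probability tending to one. On a tree, the products $\xi_i^\nu\xi_j^\nu$ belonging to different edges and different uncued patterns are independent signs, independent of $\xi$. The vector of successive fields $\xi_ih_i$ is therefore a sum of $K$ independent, identically distributed terms. The signals are bounded continuous functions, so induction on $n$ and the central limit theorem give the following. Writing $\xi X(n)=\mu_n+G_n$ and $A_n=\xi a(n)$,

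$$\mu_{n+1}=\mu_n+w_n\sqrt{\rho/\alpha}\;m_n,\qquad G_{n+1}=G_n+w_n\eta_n,\qquad E\eta_n\eta_l=EA_nA_l,\tag{4}$$

where $(\eta_n)$ is a centered Gaussian sequence, independent of $G_0\sim N(0,\sigma_0^2)$. The independence assumption amounts to replacing $EA_nA_l$ by zero for $n\ne l$.

Put $\sigma_n^2=EG_n^2$ and $r_n=\mu_n/\sigma_n$. Nondecreasing functions of two positively correlated Gaussians have nonnegative covariance. Hence, by induction, $\mu_n$, $m_n$, $EG_nG_l$ and $EA_nA_l$ are all nonnegative.

### 2.2 The Step Signal

Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Define

$$2\bar\Phi(z)=\rho,\qquad \kappa=\frac{2\varphi(z)}{\rho},\qquad \varepsilon=\kappa^{-2}.\tag{5}$$

As $\rho\to0$ we have $\kappa=z+O(1/z)$ and $\kappa^2\sim2\log(1/\rho)$. Since $\rho=2\varphi(z)/\kappa$, we also have $\rho\le e^{-\kappa^2/2}$ for small $\rho$.

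It is convenient to rescale a signal-to-noise ratio $r\ge0$ to $x=\kappa r$. Choose $\theta\ge0$ with $P(|r+Z|>\theta)=\rho$, and put

$$T_x(Z)=\mathrm{Sign}(r+Z)\,1\{|r+Z|>\theta\},\qquad m(x)=\frac{ET_x(Z)}{\rho},\qquad f(x)=\frac{m(x)}x .$$

The *step signal* $T_x/\sqrt\rho$ has activity $\rho$ and similarity $m(x)$. Its jumps are at $\theta_+$ and $-\theta_-$, where $\theta_\pm=\theta\mp r$. Thus

$$\bar\Phi(\theta_\pm)=\frac\rho2(1\pm m),\qquad x=\frac\kappa2(\theta_--\theta_+).\tag{6}$$

By (6), $x$ is an odd smooth function of $m\in(-1,1)$. Its derivative at $0$ is $1$, and its third derivative is

$$\frac\kappa2\Big(\frac\rho2\Big)^3\sum_\pm\frac{1+2\theta_\pm^2}{\varphi(\theta_\pm)^3}>0 .$$

Hence $0<m'(x)\le1$ and $f(0)=1$.

As $\rho\to0$, locally uniformly in $m$, we have $\theta_\pm=\kappa+O(1/\kappa)$ and $\varphi(\theta_\pm)\sim\kappa\rho(1\pm m)/2$. The third derivative then tends to $\sum_\pm(1\pm m)^{-3}$, which is that of $\mathrm{artanh}\,m$. So $m(x)\to\tanh x$ with three derivatives, locally uniformly. Since $x^2f'(x)=\int_0^x y\,m''(y)\,dy$ and $m''(0)=0$, every bounded interval has a constant $C$ such that, for small $\rho$,

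$$f(x)-f(x')\ge\frac{x'^2-x^2}{C}\qquad(0\le x\le x'\text{ in the interval}).\tag{7}$$

Finally, for standard normals $Z,Z'$ with correlation $c$, define the continuous function

$$k(c,x,x')=\rho^{-1}E\,T_x(Z)T_{x'}(Z'),\qquad k(c)=k(c,0,0).\tag{8}$$

### 2.3 The Capacity of Memoryless Signaling

In a *memoryless* network the signal is a function of the current field alone, possibly a different function at each iteration. The standardized field is $r_n\xi+Z$, and $r_{n+1}=|E\,\xi a(n)|/\sqrt\alpha$ for a normalized signal. We first show that the best capacity of such a network is $(2+o(1))\rho\log(1/\rho)$.

**Theorem 1.**

*Let $\rho<1$. If $\alpha>\rho(z+\sqrt2/z)^2$, every memoryless network with activity at most $\rho$ loses the memory. If $\alpha<\rho\kappa^2$ and $r_0>0$, the one-step optimal signal retains it.*

**Proof:**

Let $y=E[\xi\mid r\xi+Z]$. It has the law, at time $r^2$, of the filtering martingale $\tanh(\xi t+B_t)$, where $B$ is a Brownian motion. The quadratic variation of this martingale grows at rate at most one. So $y$ is a Brownian motion stopped by time $r^2$, and $E\psi(y)\le E\psi(rZ)$ for convex $\psi$.

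The bound $\bar\Phi(z+u)\le\bar\Phi(z)e^{-zu}$ gives $E(|Z|-z)_+^2\le2\rho/z^2$. Therefore

$$|E\,\xi a|=|E\,ay|\le rz\,E|a|+\|(|y|-rz)_+\|_2\le r\sqrt\rho\,(z+\sqrt2/z),$$

which proves the first claim.

The optimal signal does at least as well as the step signal, so it gives $r_{n+1}\ge\sqrt{\rho/\alpha}\,m(\kappa r_n)$. If $\alpha<\rho\kappa^2$, this increasing function of $r_n$ has slope above one at zero. □

## 3 Signaling under Accumulation

We return to the network (2)–(3). In this section $\rho,\alpha,\sigma_0$ are arbitrary and fixed. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$, and are uniform in $\mu_0\ge0$.

### 3.1 The Distribution of Firing Rates

A heavily thresholded TS function of a field with fixed variance gives roughly exponential firing rates [Meilijson and Ruppin, 1995]. Under accumulation this can only be a transient. Write $x_n=\kappa r_n$.

**Theorem 2.**

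*Uniformly in $\mu_0$, we have $\sigma_n\to\infty$, $w_n\to\sqrt{\rho/\alpha}$, and*

$$\big\|A_n-\rho^{-1/2}\,T_{x_n}(G_n/\sigma_n)\big\|_2\to0,\qquad m_n=m(x_n)+o\big(\min(x_n,1)\big).\tag{9}$$

*Thus the beliefs approach $\{0,1\}$ in probability, and firing becomes all-or-none.*

We need a bound on the shape of the TS signal.

**Lemma 2.1.**

*There is an absolute constant $C$ such that $P(A_n\ne0)\le C\rho$ and $P\big(A_n\ge1/(C\sqrt\rho)\big)\ge\rho/C$.*

**Proof:**

Let $Y=r_n+G_n/\sigma_n$. Then $|A_n|=\psi((|Y|-\theta)_+)$ for some $\theta\ge0$ and some concave increasing $\psi$ with $\psi(0)=0$. Put $p=P(|Y|>\theta)$.

The event $Y>\theta$ has probability at least $p/2$. Let $u_0$ be the median of the excess $Y-\theta$ on this event. The excess has a log-concave survival function, so for $j\ge1$ it exceeds $ju_0$ with conditional probability at most $2^{-j}$. The excess on the event $Y<-\theta$ is stochastically smaller, because the normal hazard rate increases.

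With $\psi_0=\psi(u_0)$, concavity gives $\psi(u)\le\psi_0\max(1,u/u_0)$. Also $P(A_n\ge\psi_0)\ge p/4$. Hence, up to absolute constants, $1=EA_n^2\asymp p\psi_0^2$ and $E|A_n|\asymp p\psi_0$. So $\psi_0\asymp p^{-1/2}$, and the activity is comparable to $p$.

If $\theta>0$, the activity equals $\rho$. If $\theta=0$, then $p=1$ and the activity is at most $\rho$. In both cases $p\asymp\rho$. □

**Proof of Theorem 2:**

We have $\sqrt\alpha\,w_n=E[|A_n|\tanh(\sigma_n|Y|)]\le\sqrt\rho$. Since $\sigma_n\ge\sigma_0$ and the density of $Y$ is bounded, Lemma 2.1 also bounds $w_n$ away from zero. All covariances in (4) are nonnegative, so $\sigma_n^2\ge\sum_{l<n}w_l^2\to\infty$.

Rescale the TS function so that its supremum is one. For $|Y|>\theta$ its absolute value is then at least $\tanh(\sigma_n(|Y|-\theta))$. It is therefore within $O(\sigma_n^{-1/2})$, in $L^2$, of the step function with threshold $\theta$, and its activity is $p+o(1)$. By the choice of threshold, $p=\rho+o(1)$. This gives the first part of (9) and the limit of $w_n$.

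For any odd function $F$ we have $EF(Y)=E[F(Y)\tanh(r_nY)]$. By the proof of Theorem 1, $\|\tanh(r_nY)\|_2\le\min(r_n,1)$. Applying the Cauchy–Schwarz inequality to the difference of the two signals gives the second part of (9). □

### 3.2 The Intrinsic Clock

As the evidence grows, each iteration changes its direction less. We now choose a clock that compensates for this. Regard Gaussian variables as vectors, with inner product $\langle G,G'\rangle=EGG'$.

Interpolate (4) linearly, by $G=G_n+y\eta_n$ and $\mu=\mu_n+y\sqrt{\rho/\alpha}\,m_n$ for $0\le y<w_n$. Put $\sigma=\|G\|$, and introduce a time $t$ by $dt=\kappa\,dy/\sigma$. Iteration $n$ lasts at most $\kappa\sqrt{\rho/\alpha}/\sigma_n$ units of this time. During it, let $v(t)=\eta_n$. Define

$$U=\frac{\kappa G}{\sigma},\qquad x=\frac{\kappa\mu}\sigma,\qquad b=\langle U,v\rangle\in[0,\kappa],\qquad\gamma=\kappa^2\sqrt{\rho/\alpha}.$$

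Differentiation gives

$$\dot\sigma=\varepsilon b\sigma,\qquad \dot U=v-\varepsilon bU,\qquad \dot x=\varepsilon(\gamma m_n-bx).\tag{10}$$

Here $\dot U$ is an orthogonal projection of the unit vector $v$, so $\|\dot U\|\le1$. The clock runs forever, because $\sigma\to\infty$ and $b$ is bounded.

Suppose $\mu_0>0$. Since $\sqrt\rho\,m_n\le r_n$, both $\mu_{n+1}/\mu_n$ and $\sigma_{n+1}/\sigma_n$ are $1+O(1/\sigma_n)$. By (9),

$$\frac{d}{dt}\log x=\varepsilon\big(\gamma f(x)-b\big)+o(1).\tag{11}$$

The fate of the memory thus depends on $b$, the growth rate of the noise.

Let $c(t,s)$ be the correlation of $G(t)$ and $G(s)$, and put

$$\Delta(t,s)=\|U(t)-U(s)\|^2=\frac{2(1-c(t,s))}{\varepsilon},\qquad Q(t,s)=\langle v(t),v(s)\rangle\in[0,1].$$

From $\dot G=\sigma v/\kappa$ we obtain

$$b(t)=\int_0^t\frac{\sigma(s)}{\sigma(t)}\,Q(t,s)\,ds,\tag{12}$$

$$c(t,s)=\frac{\sigma_0^2}{\sigma(t)\sigma(s)}+\varepsilon\int_0^t\!\!\int_0^s\frac{\sigma(t')\sigma(s')}{\sigma(t)\sigma(s)}\,Q(t',s')\,ds'dt'.\tag{13}$$

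Computing $\|G(t)-G(s)\|^2$ in two ways gives, for $s<t$,

$$\Delta(t,s)=\iint_{[s,t]^2}\frac{\sigma(t')\sigma(s')}{\sigma(t)\sigma(s)}\,Q(t',s')\,ds'dt'-\frac2\varepsilon\Big[\cosh\Big(\varepsilon\int_s^tb\Big)-1\Big].\tag{14}$$

Identity (14) is our main tool. It determines $\Delta$ at a given lag from the values of $Q$ at shorter lags, and for small $\varepsilon$ it depends only weakly on $b$.

## 4 Accumulation in Low-activity Networks

### 4.1 The Exact Capacity

Define

$$\alpha_c(\rho)=\frac{2\varphi(z)^2}{\mathrm{Var}\,(|Z|-z)_+}=\mathrm{Corr}^2\big(Z^2,(|Z|-z)_+\big).\tag{15}$$

The two expressions agree because the covariance is $2\varphi(z)$ and $\mathrm{Var}\,Z^2=2$. As $\rho\to0$, the variance in (15) is asymptotic to $2\rho/z^2$. Therefore $\alpha_c\sim\rho z^4/4\sim\rho\log^2(1/\rho)$.

**Theorem 3.**

*For every $\sigma_0>0$ and $\omega_0\in(0,1)$ there is $\rho_0>0$ such that the following holds for all $\rho<\rho_0$ and all $\mu_0>0$.*

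*(a) If $\alpha<\alpha_c$, the memory is retained. If $\alpha\ge\alpha_c$, it is lost, and $m_n=n^{\sqrt{\alpha_c/\alpha}-1+o(1)}$.*

*(b) If $\alpha\ge\omega_0\alpha_c$, then $m_n$ has a limit $m_\infty$ independent of $\mu_0$, and $\sigma_n/n$ has a positive limit. For every $y>1$, the correlation of $G_n$ and $G_{\lfloor yn\rfloor}$ has a limit strictly below one.*

*(c) If $\rho\to0$ with $\alpha/\alpha_c=\omega\in[\omega_0,1)$ fixed, then $m_\infty$ tends to the positive root of $m=\tanh(m/\sqrt\omega)$.*

By part (b), the network ages. Although nearly all neurons are nearly certain, a fixed positive fraction of them reverse their decisions between iterations $n$ and $2n$.

The reason for the gain over Theorem 1 can be put informally as follows. The firing neurons lie about $\kappa$ standard deviations out, so they are replaced once the evidence vector has turned through an angle of order $1/\kappa$. This takes a fraction of order $1/\kappa^2$ of the network's age. The evidence therefore contains of order $\kappa^2$ nearly independent fields, however many iterations have passed.

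The function $T_0$ is the derivative of $(|Z|-z)_+$. Differentiating a Gaussian expectation with respect to the correlation [Plackett, 1954] therefore gives $\rho\int_0^1k(c)\,dc=\mathrm{Var}\,(|Z|-z)_+$. Accordingly, for any $\rho$, we define

$$b_*^2=2\kappa^2\int_0^1k(c)\,dc,\qquad\text{so that}\qquad\frac{\gamma}{b_*}=\sqrt{\frac{\alpha_c}{\alpha}} .\tag{16}$$

Note that $b_*\to2$ as $\rho\to0$.

The proof of Theorem 3 occupies the rest of this section. Throughout, $C$ denotes constants depending only on $\sigma_0$ and $\omega_0$, and $\rho$ is small in terms of these.

### 4.2 The Evidence Keeps Moving

**Lemma 3.1.**

*Let $c$ be the correlation of $G_n$ and $G_l$, and let $\Delta=2\kappa^2(1-c)$. Then*

$$C^{-1}\bar\Phi(\sqrt\Delta)-\rho\ \le\ EA_nA_l\ \le\ e^{-\Delta/8}.$$

**Proof:**

Gaussian hypercontractivity [Nelson, 1973] states that $E|F(Z)F'(Z')|\le\|F\|_{1+c}\|F'\|_{1+c}$ for standard normals with correlation $c\ge0$. By Hölder's inequality and $\|A_n\|_2=1$,

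$$\|A_n\|_{1+c}\le\|A_n\|_1^{(1-c)/(1+c)}\le\rho^{(1-c)/4}.$$

The upper bound follows from $\rho\le e^{-\kappa^2/2}$.

For the lower bound, write $A_n=\int_0^\infty(1\{A_n>y\}-1\{A_n<-y\})\,dy$, and likewise for $A_l$. Both $1\{A_n>y\}$ and $-1\{A_n<-y\}$ are nondecreasing in $G_n$, and the means of $A_n,A_l$ are nonnegative. Hence $EA_nA_l$ is at least the integral of $\mathrm{Cov}(1\{A_n>y\},1\{A_l>y'\})$ over $0<y,y'<1/(C\sqrt\rho)$, with $C$ from Lemma 2.1.

These events are upper half-lines with probabilities in $[\rho/C,C\rho]$. Let $\bar\Phi(z')=\rho/C$, so that $z'\le\sqrt2\kappa$ for small $\rho$. Conditioning on the first Gaussian shows that each covariance is at least

$$\bar\Phi(z')\,\bar\Phi\Big(z'\sqrt{\tfrac{1-c}{1+c}}\Big)-C^2\rho^2\ \ge\ \frac\rho C\,\bar\Phi(\sqrt\Delta)-C^2\rho^2 .$$

Integrating completes the proof. □

The next lemma rules out freezing and periodic motion of the evidence.

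**Lemma 3.2.**

*Suppose $\gamma\le\kappa$. There are positive constants $\beta,B,C$, depending only on $\sigma_0$, such that*

$$\beta\le b(t)\le B\quad(t\ge1),\qquad \Delta(t,s)\ge\frac{\min(\ell^2,\ell)}C,\quad\text{where }\ell=\min\big(|t-s|,1/\varepsilon\big).\tag{17}$$

**Proof:**

Since $\gamma\le\kappa$, an iteration lasts at most $1/\sigma_0$. Recall that $\|\dot U\|\le1$. Lemma 3.1 therefore gives constants $\beta\in(0,1)$ and $C_0$ such that

$$Q(t,s)\ge e\beta\ \text{ when }|t-s|\le1,\qquad Q(t,s)\le C_0e^{-\Delta(t,s)/16}\ \text{ always}.\tag{18}$$

As $\varepsilon b\le1$, (12) gives $b(t)\ge\beta$ for $t\ge1$. In particular $\int_0^t\sigma(s)\,ds\le(1+1/(\varepsilon\beta))\,\sigma(t)$.

Put $B=C_0(1+32/\beta)+2$ and $\Lambda=\beta/(4B^2\varepsilon)$. We may assume $\Lambda\ge1$. Let $t_1=\inf\{t:b(t)>B\}$, and consider times $s<t\le t_1$ with lag $u=t-s$.

*Short lags.* If $u\le\Lambda$, then $\varepsilon\int_s^tb\le1$. By (18), the first term of (14) is at least $\beta\min(u^2,u)$. The subtracted term is at most $2\varepsilon B^2u^2$. Hence

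$$\Delta(t,s)\ge\tfrac12\beta\min(u^2,u)\qquad(u\le\Lambda).\tag{19}$$

*Long lags.* We claim that $\Delta(t,s)>\Delta_1:=\beta\Lambda/4$ whenever $u\ge\Lambda$. Otherwise, take a violation with the least $t$. By (19) it has $u>\Lambda$. Then $\Delta(t,s)=\Delta_1$, the left derivative of $\Delta(t,s)$ in $t$ is nonpositive, and $\Delta(t,s')\ge\Delta_1$ for all $s'\le s$. By (10), half of that derivative is

$$b(t-)\,c(t,s)-\int_0^s\frac{\sigma(s')}{\sigma(s)}Q(t-,s')\,ds'\ \ge\ \frac\beta2-\Big(1+\frac1{\varepsilon\beta}\Big)C_0e^{-\Delta_1/16},$$

where we used $c(t,s)=1-\varepsilon\Delta_1/2\ge\frac12$. Since $\Delta_1$ is a constant multiple of $1/\varepsilon$, the right side is positive for small $\rho$. This contradiction proves the claim.

Substituting both bounds into (18) and (12) gives

$$b(t)\le C_0(1+32/\beta)+1=B-1\qquad(t\le t_1).$$

Since $b$ is right-continuous, $t_1=\infty$, and (17) follows. □

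### 4.3 The Rigidity of Late-time Regimes

A *regime* is a triple of continuous functions $x(t)\in[0,\gamma/\beta]$, $b(t)$ and $c(t,s)\in[0,1]$, defined for all real times, with the following properties. Put

$$\sigma(t)=\exp\Big(\varepsilon\int_0^tb\Big),\qquad Q(t,s)=k\big(c(t,s),x(t),x(s)\big),\qquad\Delta=2(1-c)/\varepsilon .$$

- Equations (12) and (13) hold with lower limits $-\infty$ and without the term in $\sigma_0^2$, and $c(t,t)=1$.
- Identity (14), the bounds (17) and the bound $Q\le e^{-\Delta/8}$ hold at all times.
- The signal obeys $\dot x=\varepsilon(\gamma m(x)-bx)$.

A regime is *null* if $x\equiv0$. Null regimes do not depend on $\gamma$. By uniqueness for the last equation, a regime in which $x$ vanishes once is null.

Suppose $\gamma\le\kappa$, and shift the origin of time to $t_j\to\infty$. Then *a subsequence of the shifted trajectories converges to a regime*. Indeed, (10) gives $\limsup x\le\gamma/\beta$, and $x$, $c$ and $\log\sigma$ are uniformly Lipschitz. After normalizing $\sigma$ at the new origin, they converge locally uniformly along a subsequence. The durations of the iterations tend to zero, so (9) gives the convergence of $Q$. The bound $b\ge\beta$ allows dominated convergence in (12) and (13), so $b$ converges too, and all the relations pass to the limit. Taking $\mu_0=0$ shows that a null regime exists.

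To compare regimes we need the derivatives of $k$.

**Lemma 3.3.**

*For $x,x'\ge0$ in a bounded interval, $0\le c<1$ and $\Delta=2\kappa^2(1-c)$,*

$$\Big|\frac{\partial k}{\partial\Delta}\Big|\le\frac{Ce^{-\Delta/8}}{\sqrt\Delta},\qquad\Big|\frac{\partial k}{\partial x}\Big|\le\frac{Ce^{-\Delta/8}}{\sqrt\Delta}\big(|x-x'|+\varepsilon\Delta x\big),$$

*where $C$ depends only on the interval.*

**Proof:**

Let $S=\sqrt{1-c^2}$, so that $\sqrt{\Delta/2}\le\kappa S\le\sqrt\Delta$. Let $\theta_\pm$ and $\theta'_\pm$ be given by (6) for $x$ and $x'$, and put

$$\zeta_1=\frac{c\theta_+-\theta'_+}S,\quad\zeta_2=\frac{c\theta_--\theta'_-}S,\quad\zeta_3=\frac{-c\theta_--\theta'_+}S,\quad\zeta_4=\frac{-c\theta_+-\theta'_-}S .$$

All four thresholds are $\kappa+O(1/\kappa)$, so each numerator is at most $-(\Delta/2-C)/\kappa$. Consequently $\varphi\le Ce^{-\Delta/8}$ on the interval spanned by the $\zeta_j$.

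The derivative of a normal orthant probability with respect to the correlation is the bivariate density at the corner. Thus

$$\frac{\partial k}{\partial c}=\frac{\varphi(\theta_+)[\varphi(\zeta_1)+\varphi(\zeta_4)]+\varphi(\theta_-)[\varphi(\zeta_2)+\varphi(\zeta_3)]}{\rho S}.$$

Since $\varphi(\theta_\pm)\le C\kappa\rho$, the first bound follows.

By (6), $\partial k/\partial x$ is $m'(x)/2$ times the sum of the conditional means of $T_{x'}(Z')$ given $Z=\theta_+$ and given $Z=-\theta_-$. That is,

$$\frac{\partial k}{\partial x}=\frac{m'(x)}2\big[\Phi(\zeta_1)-\Phi(\zeta_2)+\Phi(\zeta_3)-\Phi(\zeta_4)\big].$$

Now $\zeta_1-\zeta_2=\zeta_3-\zeta_4=2(x'-cx)/(\kappa S)$, and the second bound follows. □

We can now show that the growth rate of the noise is almost unaffected by the signal. Below, $\|\cdot\|_\infty$ is the supremum over all real times.

**Lemma 3.4.**

*Let $\alpha\ge\omega_0\alpha_c$. If two regimes have $x_1,x_2\le\bar x$, then*

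$$\|b_1-b_2\|_\infty\le C\varepsilon\,\bar x\,\|x_1-x_2\|_\infty .$$

*If $x_1\equiv x_2$, the regimes coincide.*

**Proof:**

By (16), $\gamma\le C$. Hence $x_i\le C$ and $|\dot x_i|\le C\varepsilon\bar x$. Put

$$\delta=\|b_1-b_2\|_\infty,\qquad P=\varepsilon\bar x\,\|x_1-x_2\|_\infty .$$

Let $J(u)$ and $R(u)$ be the suprema of $|Q_1-Q_2|$ and $|\Delta_1-\Delta_2|$ over pairs of times at lag $u>0$. Write $\ell=\min(u,1/\varepsilon)$.

At such a pair, both regimes satisfy $\Delta\ge\min(\ell^2,\ell)/C$ and $|x(t)-x(s)|\le C\varepsilon\bar x\ell$. These bounds persist on the segment joining the two triples $(\Delta,x(t),x(s))$. Apply Lemma 3.3 along this segment, together with its symmetric version for $x'$. This gives the first of the bounds

$$J(u)\le Ce^{-\ell/C}\Big[\frac{R(u)}\ell+P\Big],\qquad Q_i(t,s)\le Ce^{-\ell/C};\tag{20}$$

the second follows from $Q_i\le e^{-\Delta_i/8}$.

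*Lags $u\le1/\varepsilon$.* The ratios of $\sigma$'s in (14) are bounded by $C$, and differ between the regimes by at most $C\varepsilon u\delta$. The integral of $Q_i$ over $[s,t]^2$ is at most $Cu$. The terms containing $\cosh$ differ by at most $C\varepsilon u^2\delta$. So

$$R(u)\le Cu\int_0^uJ+C\varepsilon u^2\delta .$$

By (20),

$$J(u)\le Ce^{-u/C}\Big[\int_0^uJ+\varepsilon u\delta+P\Big].$$

The factor $e^{-u/C}$ is integrable, so Gronwall's inequality gives

$$J(u)\le Ce^{-u/C}(\varepsilon\delta+P)\qquad(u\le1/\varepsilon).\tag{21}$$

*Lags $u\ge1/\varepsilon$.* In (13), write $u'=(t-t')+(s-s')$. The ratio of $\sigma$'s is at most $e^{-\varepsilon\beta u'}$, and it differs between the regimes by at most $\varepsilon\delta u'e^{-\varepsilon\beta u'}$. Therefore, at all lags,

$$R(u)\le C\varepsilon^{-2}(\sup J+\delta).\tag{22}$$

For $u\ge1/\varepsilon$ the factor $e^{-\ell/C}$ in (20) is smaller than any fixed power of $\varepsilon$. So $J(u)\le\varepsilon^2(\sup J+\delta+P)$ there. Together with (21), this gives first $\sup J\le C(\varepsilon\delta+P)$, and then

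$$J(u)\le C\varepsilon(\varepsilon\delta+P)\qquad(u\ge1/\varepsilon).\tag{23}$$

Finally, subtract the two equations (12), and use (20), (21) and (23):

$$\delta\le\int_0^\infty e^{-\varepsilon\beta u}\big[J(u)+C\varepsilon\delta\,ue^{-\ell/C}\big]\,du\le C(\varepsilon\delta+P).$$

For small $\varepsilon$ this gives $\delta\le CP$. If $P=0$, then $\delta=0$ and $J\equiv0$, and (22) gives $R\equiv0$. □

**Lemma 3.5.**

*There is exactly one null regime, and it has $b\equiv b_*$.*

**Proof:**

Uniqueness follows from Lemma 3.4. A time shift of a null regime is again null, so $b$ is constant and $c(t,s)=c(t-s)$. By (13), the even function $c$ is the convolution of $k(c)$ with $e^{-\varepsilon b|u|}/(2b)$. It therefore satisfies

$$c''=\varepsilon^2b^2c-\varepsilon k(c),\qquad c(0)=1,\quad c'(0)=0.\tag{24}$$

By (17), $c(u)\le1-1/C$ for $u\ge1/\varepsilon$. In that range of $c$, Lemma 3.3 and $k(0)=0$ give $k(c)\le\frac12\varepsilon\beta^2c$ for small $\varepsilon$. The convolution kernel has mass at most $1/(\varepsilon\beta^2)$. Hence $\limsup c\le\frac12\limsup c$ as $u\to\infty$, so $c(u)\to0$.

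By (24), $c''$ and therefore $c'$ also tend to zero. Multiplying (24) by $c'$ and integrating over $u>0$ gives $\varepsilon b^2=2\int_0^1k(c)\,dc$. This is $b=b_*$. □

### 4.4 Completion of the Proof

*Loss.* Let $\alpha\ge\alpha_c$, that is, $\gamma\le b_*$. Suppose $\bar x=\limsup x(t)>0$. Then some limiting regime attains its maximum $\bar x$ at time $0$, and so $\gamma f(\bar x)=b(0)$. Comparing it with the null regime, and using (7), we get

$$b_*-C\varepsilon\bar x^2\ \le\ \gamma f(\bar x)\ \le\ b_*\big(1-\bar x^2/C\big).$$

This is impossible for small $\varepsilon$. Hence $x(t)\to0$, and $m_n\to0$ by (9).

*Retention.* Let $\gamma>b_*$. If $\gamma>\kappa$, then (11) and $b\le\kappa$ show that at late times $x$ increases whenever it is small. The memory is then retained.

If $\gamma\le\kappa$, suppose $\liminf x=0$. Since $x>0$, there are times $t_j\to\infty$ with $x(t_j)=\min_{[0,t_j]}x\to0$. Every limiting regime around these times is null. By (11) and Lemma 3.5,

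$$\log x(t_j)-\log x(t_j-1)\to\varepsilon(\gamma-b_*)>0,$$

which contradicts the choice of $t_j$.

*Convergence.* Let $\omega_0\alpha_c\le\alpha<\alpha_c$. Put $\underline x=\liminf x>0$ and $\bar x=\limsup x$. Take limiting regimes with $x_1(0)=\underline x$ and $x_2(0)=\bar x$. Both take values in $[\underline x,\bar x]$, so both have $\dot x(0)=0$. By (7) and Lemma 3.4,

$$\frac{\bar x(\bar x-\underline x)}C\ \le\ \gamma\big(f(\underline x)-f(\bar x)\big)=b_1(0)-b_2(0)\ \le\ C\varepsilon\,\bar x(\bar x-\underline x).$$

For small $\varepsilon$ this forces $\underline x=\bar x=:x_\infty$. The same inequality, applied to the limits obtained from two values of $\mu_0$, shows that $x_\infty$ does not depend on $\mu_0$.

Thus $x(t)$ converges for every $\alpha\ge\omega_0\alpha_c$, and $m_n\to m_\infty=m(x_\infty)$. By Lemma 3.4, all limiting regimes coincide, and this regime is invariant under time shifts. In particular $b(t)$ has a limit $b_\infty$.

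*Aging.* Along the interpolation, $d\sigma/dy=b/\kappa$. So $\sigma_{n+1}-\sigma_n\to\sqrt{\rho/\alpha}\,b_\infty/\kappa>0$. By (10), the time between iterations $n$ and $\lfloor yn\rfloor$ tends to $(\log y)/(\varepsilon b_\infty)$. The correlation at this lag is below one, by (17). This proves (b).

For $\alpha\ge\alpha_c$ we have $b_\infty=b_*$. Then (10) and (11) give $\log x/\log\sigma\to\gamma/b_*-1$. Since $m_n\sim x_n$ and $\sigma_n$ grows linearly, this completes (a).

*The limiting similarity.* For $\omega_0\alpha_c\le\alpha<\alpha_c$, Lemma 3.4 gives $\gamma f(x_\infty)=b_\infty=b_*+O(\varepsilon)$. Hence $f(x_\infty)\to\sqrt\omega$ as $\rho\to0$. Since $x_\infty\le C$ and $f(x)\to(\tanh x)/x$ locally uniformly, $x_\infty$ tends to the positive root of $\tanh x=\sqrt\omega\,x$. This gives (c), and Theorem 3 is proved. □

## 5 Accumulation at Arbitrary Activity

Lemma 3.4 needs $\varepsilon$ to be small. For weak cues, however, one half of Theorem 3 follows from convexity alone.

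**Theorem 4.**

*Let $\rho\in(0,1]$ and $\sigma_0>0$. If $\alpha<\rho\kappa^2$, the memory is retained for every $\mu_0>0$. If $\alpha>\alpha_c(\rho)$, it is lost for all sufficiently small $\mu_0>0$.*

**Proof:**

The first claim is the case $\gamma>\kappa$ of Section 4.4, which used only (11).

For the second, $\gamma<b_*$ by (16). We claim that some $j$ has the following property, for all $\mu_0>0$: whenever $x\le1/j$ at or after iteration $j$, $x$ falls to half its value within $j$ units of time. This suffices. Indeed, $x_j\to0$ as $\mu_0\to0$, and $\log x$ has a bounded derivative.

Suppose the claim fails for every $j$. Shift each counterexample to time $0$, and divide $G$ by its norm at that time. Along a subsequence, $x\to0$ and $\langle G(t),G(s)\rangle\to\Gamma(t,s)$, locally uniformly for $t,s\ge0$. Put $\sigma(t)^2=\Gamma(t,t)$. Then $\log\sigma$ is Lipschitz, and $0\le\Gamma\le\sigma(t)\sigma(s)$. By (9), in the sense of distributions,

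$$\partial_t\partial_s\Gamma=\varepsilon\,\sigma(t)\sigma(s)\,k\Big(\frac{\Gamma}{\sigma(t)\sigma(s)}\Big).\tag{25}$$

Since $x$ did not halve, (11) gives $1\le\sigma(t)\le2e^{\varepsilon\gamma t}$. So $\nu=\limsup t^{-1}\log\sigma(t)$ lies in $[0,\varepsilon b_*)$.

We now average over time shifts. Let $\tilde\Gamma=e^{-\nu(t+s)}\Gamma$ and $\tilde\sigma=e^{-\nu t}\sigma$. Then $\tilde\sigma(t)\le e^{o(t)}$, and there are times $H\to\infty$ with $\tilde\sigma(H)=e^{o(H)}$. For $\delta>0$, put

$$\bar\Gamma(t,s)\ \propto\ \int_{H/2}^\infty e^{-\delta|u-H|}\,\tilde\Gamma(t+u,s+u)\,du,\qquad\bar\Gamma(0,0)=1 .$$

The normalizing integral is at least $e^{-o(H)}$, while the integrand at the lower endpoint is at most $e^{-\delta H/2+o(H)}$. Hence $|(\partial_t+\partial_s)\bar\Gamma|\le\delta\bar\Gamma+o(1)$ on compact sets. The averages are also uniformly Lipschitz on compact sets. Let $H\to\infty$ and then $\delta\to0$, along subsequences. The limit has the form $y(t-s)$, with $y$ even, $y(0)=1$ and $0\le y\le1$.

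By the Hermite expansion of $T_0$, $k$ is a power series with nonnegative coefficients, with $k(0)=0$ and $k(1)=1$. So $p\,k(\Gamma/p)$ is jointly convex in $(\Gamma,p)$, homogeneous of degree one, and nonincreasing in $p$. By the Cauchy–Schwarz inequality, the average of $\tilde\sigma(t+u)\tilde\sigma(s+u)$ is at most one in the limit. Averaging (25) and applying Jensen's inequality gives

$$\varepsilon k(y)\le\nu^2y-y''\le\varepsilon .$$

Thus $y'$ is Lipschitz, $y'(0)=0$, and $y''\le-V'(y)$ almost everywhere, where

$$V(y)=\varepsilon\int_0^yk(c)\,dc-\tfrac12\nu^2y^2 .$$

By (16), $V(1)=\frac12(\varepsilon^2b_*^2-\nu^2)>0$. Also $V(y)/y^2$ is nondecreasing, so $V'(1)>0$. Therefore $y'<0$ just to the right of $0$. As long as $y'<0$, the quantity $\frac12y'^2+V(y)$ does not decrease, and so

$$\tfrac12y'^2\ge V(1)-V(y)\ge V(1)(1-y^2).$$

It follows that $y$ reaches zero in finite time, with negative slope. This contradicts $y\ge0$. □

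At $\rho=1$ we have $\rho\kappa^2=2/\pi$ and $\alpha_c=1/(\pi-2)$. The memoryless sigmoid gives $r_{n+1}\sim r_n/\sqrt\alpha$ for small $r_n$, and so retains every cue when $\alpha<1$. Hence, for $1/(\pi-2)<\alpha<1$, a fully active network loses weak cues by accumulating its evidence.

## 6 Summary

We have followed a network of Bayesian neurons that acts on the independence assumption for an unlimited time. The assumption fails even under extreme dilution: the neurons become certain, and their graded firing becomes all-or-none. Yet at sufficiently low activity the network has the exact capacity (15), which exceeds that of the optimal memoryless signal by a factor asymptotic to $\frac12\log(1/\rho)$. Restricting the activity keeps the firing population changing, and so makes part of the repeated evidence new.

We do not claim that accumulation is the best history-dependent rule. Neurons that fire in prearranged turns, and store their fields until a round is complete, can emulate a fully active network; see [Rossetti *et al.*, 2024] for partial-update schemes in message passing. The rule studied here needs no such schedule and keeps one number per neuron.

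The bound $\rho_0$ in Theorem 3 is not explicit. We have not proved that (15) is attained at moderate activity, where Theorem 4 gives only an upper bound for weak cues and the lower bound $\rho\kappa^2$. The firing/quiescent $\{0,1\}$ formulation is also left open.

## References

[DeMarzo *et al.*, 2003] P.M. DeMarzo, D. Vayanos, and J. Zwiebel. Persuasion bias, social influence, and unidimensional opinions. *Quarterly Journal of Economics*, 118:909–968, 2003.

[Derrida *et al.*, 1987] B. Derrida, E. Gardner, and A. Zippelius. An exactly solvable asymmetric neural network model. *Europhys. Lett.*, 4:167–173, 1987.

[Fournier *et al.*, 2025] S.J. Fournier, A. Pacco, V. Ros, and P. Urbani. Non-reciprocal interactions and high-dimensional chaos: comparing dynamics and statistics of equilibria in a solvable model. arXiv:2503.20908, 2025.

[Jardri and Denève, 2013] R. Jardri and S. Denève. Circular inferences in schizophrenia. *Brain*, 136:3227–3241, 2013.

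[Meilijson and Ruppin, 1993] I. Meilijson and E. Ruppin. History-dependent attractor neural networks. *Network*, 4:195–221, 1993.

[Meilijson and Ruppin, 1994] I. Meilijson and E. Ruppin. Optimal signalling in attractor neural networks. *Network*, 5:277–298, 1994.

[Meilijson and Ruppin, 1995] I. Meilijson and E. Ruppin. Optimal firing in sparsely-connected low-activity attractor networks. Tel-Aviv University, manuscript of December 21, 1995.

[Moynot and Samuelides, 2002] O. Moynot and M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probab. Theory Related Fields*, 123:41–75, 2002.

[Nelson, 1973] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12:211–227, 1973.

[Pereira-Obilinovic *et al.*, 2023] U. Pereira-Obilinovic, J. Aljadeff, and N. Brunel. Forgetting leads to chaos in attractor networks. *Phys. Rev. X*, 13:011009, 2023.

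[Plackett, 1954] R.L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

[Rossetti *et al.*, 2024] R. Rossetti, B. Nazer, and G. Reeves. Linear operator approximate message passing (OpAMP). arXiv:2405.08225, 2024.

[Sompolinsky *et al.*, 1988] H. Sompolinsky, A. Crisanti, and H.J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 61:259–262, 1988.

[Tirozzi and Tsodyks, 1991] B. Tirozzi and M. Tsodyks. Chaos in highly diluted neural networks. *Europhys. Lett.*, 14:727–732, 1991.

[Treves and Rolls, 1991] A. Treves and E.T. Rolls. What determines the capacity of autoassociative memories in the brain? *Network*, 2:371–397, 1991.
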